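\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Dynamic Event-Triggered Control Tracks Continuous Consensus on Undirected Graphs Uniformly in the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two distributed dynamic triggering laws of Yi, Liu, Dimarogonas and Johansson for single-integrator agents, with fixed design parameters and relative thresholds below one. On connected undirected graphs with degrees bounded below, we prove that the distance at time $t$ between the event-triggered state and the continuous-communication state is $O(\sqrt{\ln t/t})$ relative to the initial data, uniformly in the graph. The exponential convergence rate is at least $\lambda_2(1-O(\sqrt{\lambda_2}))$, where $\lambda_2$ is the algebraic connectivity, so the relative loss of speed vanishes as $\lambda_2\to0$. For positive thresholds, both orders are optimal among executions that respect the triggering inequality, and the laws themselves attain the first up to the logarithm. The estimates extend to strongly connected digraphs, with graph-dependent constants. Finally, adding one term to the broadcast-based law gives minimum inter-event times arbitrarily close to the inverse degrees while keeping both estimates.
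\end{abstract}

\section{INTRODUCTION}

The standard consensus protocol for single integrators is $\dot z=-Lz$, where $L$ is the graph Laplacian \cite{olfati}. On a connected undirected graph its disagreement decays in norm at the rate $\lambda_2$, the smallest positive eigenvalue of $L$. Event-triggered control replaces the continuous communication of this protocol with occasional broadcasts, see \cite{dimarogonas,garcia,seyboth,nowzari,yilu} and the survey \cite{survey}. Two questions then arise: how far apart are the broadcasts, and how much of the behavior of the continuous protocol is retained?

Building on \cite{girard}, Yi, Liu, Dimarogonas and Johansson \cite{yi} gave two dynamic triggering laws that need no global information, see also \cite{yitac}. They proved exponential consensus and the absence of Zeno behavior on connected undirected graphs. Their guaranteed rate is at most $(1-\sigma_{\max})\lambda_2/2$, where $\sigma_{\max}<1$ is the largest relative threshold. The same is true of the guarantee for the static law in \cite{nowzari}. The time-dependent thresholds in \cite{seyboth} allow any rate below $\lambda_2$, but their design uses $\lambda_2$.

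The closest later work is that of Berneburg and Nowzari \cite{berneburg}. Their fully distributed law for weight-balanced digraphs has the minimum inter-event time $\sigma_i/d_i$, where $d_i$ is the degree of agent $i$ and $\sigma_i<1$. It reaches consensus when supplemented with an additional trigger, such as a time-out. Its Lyapunov estimate carries the factor $1-\sigma_i$, and $\sigma_i$ is presented as a trade-off between inter-event time and speed. Minimum inter-event times have recently been obtained for dynamically triggered distributed observers as well \cite{liu}. Bounds on the distance between triggered and ideal trajectories are known in quantized-state integration \cite{kofman}, where they are made small by taking small thresholds.

In this paper the thresholds stay fixed. Our contributions are as follows.
\begin{itemize}
\item For both laws of \cite{yi}, on connected undirected graphs with degrees bounded below, the squared distance to the continuous trajectory is at most $O(\ln t/t)$ times the initial Lyapunov value, uniformly in the graph. The convergence rate is at least $\lambda_2(1-O(\sqrt{\lambda_2}))$. We remove the condition coupling the design parameters in \cite{yi}, and we cover strongly connected digraphs with graph-dependent constants.
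\item The second law of \cite{yi} already has an explicit minimum inter-event time when its threshold and its filter gain are positive. A variant reaches any inter-event time below $1/d_i$, as in \cite{berneburg}, needs no time-out, and satisfies both estimates above. On undirected graphs with degrees bounded below, the trade-off therefore disappears as $\lambda_2\to0$.
\item For positive thresholds, the orders $\ln t/t$ and $\sqrt{\lambda_2}$ cannot be improved if agents may also trigger early. Without early triggers we prove a lower bound of order $1/t$.
\end{itemize}
We are not aware of earlier estimates of the first kind for distributed laws with fixed state-dependent thresholds.

Section \ref{secpre} collects the tools and formulates the problem. Section \ref{secmain} proves the upper bounds, Section \ref{secex} gives the examples behind the lower bounds, and Section \ref{seccon} concludes.

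\noindent{\bf Notations}: ${\bf 1}$ is the all-ones vector, $\im$ is the imaginary unit, and $\otimes$ is the tensor product. Vector norms, operator norms and the complement ${\bf 1}^\perp$ refer to the weighted inner product defined below. Differential inequalities hold almost everywhere.

\section{PRELIMINARIES}\label{secpre}
This section gives the linear estimates that we need and describes the triggering laws.

\subsection{Algebraic Graph Theory}
Throughout, $\mathcal G$ is a strongly connected digraph with $n\ge2$ agents and weights $a_{ij}\ge0$, $a_{ii}=0$. Agent $i$ hears agent $j$ if $a_{ij}>0$. The Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. Let $d_i=L_{ii}$ and $d=\min_id_i$. Let $\pi$ be the positive vector with $\pi^\top L=0$ and $\sum_i\pi_i=1$. As in \cite{yilu}, we use $\pi$ as a weight in the analysis; the agents do not need to know it. Put $\ip{v}{w}=\sum_i\pi_iv_i\overline{w_i}$ and, for real $v$,
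\begin{gather*}
\|v\|_D^2=\sum_i\pi_id_iv_i^2,\quad q_i(v)=\frac12\sum_ja_{ij}(v_j-v_i)^2,\\
Q(v)=\sum_i\pi_iq_i(v)=\ip{Lv}{v}.
\end{gather*}
The range of $L$ is ${\bf 1}^\perp$. We fix $M\ge1$ and $\mu>0$ such that
\begin{align}\label{Mmu}
\|\ex^{-Lt}v\|\le M\ex^{-\mu t}\|v\|,\quad v\in{\bf 1}^\perp,\ t\ge0.
\end{align}

\begin{definition}
The sector constant $K$ of $\mathcal G$ is the least number with $|\ip{Lv}{v}|\le K\re\ip{Lv}{v}$ for all $v\in\mathbb C^n$.
\end{definition}

It is finite because $Q$ is positive definite on ${\bf 1}^\perp$. For an undirected graph, $\pi_i=1/n$ and $K=1$, and we take $M=1$ and $\mu=\lambda_2$.

\begin{lemma}\label{lemcs}
For real $v,w$, we have $(Lv)_i^2\le2d_iq_i(v)$ and
\begin{align}\label{cs}
\max\{|\ip{Lv}{w}|,|\ip{Lw}{v}|\}\le\sqrt{2Q(v)}\,\|w\|_D.
\end{align}
In particular, $Q(w)\le2\|w\|_D^2$.
\end{lemma}
{\bf Proof}: Since $\sum_i\pi_ia_{ij}=\pi_jd_j$, we have
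\begin{align*}
\ip{Lv}{w}&=\sum_{i,j}\pi_ia_{ij}w_i(v_i-v_j),\\
\ip{Lw}{v}&=\sum_{i,j}\pi_ia_{ij}w_j(v_j-v_i).
\end{align*}
All claims now follow from the Cauchy--Schwarz inequality.

The next result is due to Crouzeix and Palencia. For undirected graphs it can be replaced by diagonalization.
\begin{lemma}[\cite{crouzeix}]\label{lemcp}
If $F(\lambda)=\sum_kF_k\lambda^k$ is an entire matrix-valued function, then
$$\Big\|\sum_kF_k\otimes L^k\Big\|\le(1+\sqrt2)\sup_{v\in\mathbb C^n,\,\|v\|=1}\|F(\ip{Lv}{v})\|.$$
\end{lemma}

Taking $F(\lambda)=\lambda\ex^{-\lambda t}$ and using $1+\sqrt2<\ex$ gives
\begin{align}\label{smooth}
\|L\ex^{-Lt}\|\le K/t,\quad t>0.
\end{align}

\begin{lemma}\label{lemlin}
Let $w$ be measurable and bounded on $[0,t]$, and let $\dot\delta=-L(\delta+w)$ with $\delta(0)=0$.

(i) If $r>0$ and $m(s)=1/(1+r(t-s))$, then
\begin{align}\label{weighted}
\int_0^tm^2\|\delta\|^2ds\le8K^2\int_0^tm\|w\|^2ds.
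\end{align}

(ii) If $0\le\rho<\mu$, then
\begin{align}\label{gain}
\int_0^t\ex^{2\rho s}\|\delta\|^2ds\le\Big(\frac{KM\mu}{\mu-\rho}\Big)^2\int_0^t\ex^{2\rho s}\|w\|^2ds.
\end{align}
\end{lemma}
{\bf Proof}: (i) First replace $L$ by a scalar $\lambda$ with $|\lambda|\le Ka$, where $a=\re\lambda$. Variation of constants and the Cauchy--Schwarz inequality give
$$|\delta(s)|^2\le K^2\int_0^sa\ex^{-a(s-s')}|w(s')|^2ds'.$$
We have $1/m(s')=1/m(s)+r(s-s')$, $\dot m=rm^2$ and $0<m\le1$. Hence
\begin{align*}
&\frac1{m(s')}\int_{s'}^ta\ex^{-a(s-s')}m^2(s)ds\\
&=\int_{s'}^ta\ex^{-a(s-s')}\big[m(s)+(s-s')\dot m(s)\big]ds\le1+\frac1\ex.
\end{align*}
By Fubini's theorem, the operator $F(\lambda):\sqrt m\,w\mapsto m\delta$ on $L^2(0,t)$ has squared norm at most $(1+1/\ex)K^2$.

The power series $F(\lambda)=\sum_kF_k\lambda^k$ converges in operator norm for every complex $\lambda$, and $\sum_kF_k\otimes L^k$ is the corresponding operator for the vector system. Apply Lemma \ref{lemcp} to $PF(\lambda)P$, where $P$ is a finite-rank orthogonal projection on $L^2(0,t)$, and let $P$ tend strongly to the identity. Since $(1+\sqrt2)^2(1+1/\ex)<8$, we obtain (\ref{weighted}).

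(ii) Projecting $w$ onto ${\bf 1}^\perp$ does not change $\delta$, so we work in that subspace. For $v\ne0$ and real $\omega$, put $\zeta=\ip{v}{Lv}$. Then $\ip{(L+\im\omega)v}{Lv}=\|Lv\|^2+\im\omega\zeta$. Multiplying by $\overline\zeta/|\zeta|$ and taking real parts shows that this number has modulus at least $\|Lv\|^2/K$. Thus $\|L(L+\im\omega)^{-1}\|\le K$.

By (\ref{Mmu}), the resolvent $R=(L-\rho+\im\omega)^{-1}$ has norm at most $M/(\mu-\rho)$. Therefore
$$\|LR\|=\|L(L+\im\omega)^{-1}(I+\rho R)\|\le\frac{KM\mu}{\mu-\rho}.$$
The stable transfer function from $\ex^{\rho s}w$ to $\ex^{\rho s}\delta$ is $-LR$. Extending $w$ by zero and using Plancherel's theorem proves (\ref{gain}).

\subsection{Problem Formulation}
Agent $i$ has a scalar state $x_i$ and broadcasts it at the times $0=t^i_1<t^i_2<\cdots$. Let $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$ and $e=\hat x-x$. The system is
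\begin{align}\label{system}
\dot x(t)=u(t)=-L\hat x(t).
\end{align}
The average $\bar x=\ip{x}{{\bf 1}}$ is constant. We put
$$V(t)=\tfrac12\|x(t)-\bar x{\bf 1}\|^2,\qquad z(t)=\ex^{-Lt}x(0).$$
Our aim is to compare $x$ with the continuous trajectory $z$. The laws below depend only on differences of states, so we assume $\bar x=0$ in all proofs.

The dynamic triggering laws of \cite{girard,yi} have the form
\begin{align}
\dot\eta_i&=-\beta_i\eta_i+\xi_ig_i,\label{eta}\\
t^i_{k+1}&=\inf\{t>t^i_k:\eta_i(t)+\theta_ig_i(t)<0\},\label{law}
\end{align}
where $g_i$ is a local signal that is nonnegative when $e_i=0$. We allow any $\eta_i(0)>0$, $\beta_i>0$, $\theta_i>0$ and $\xi_i\ge0$. All agents for which (\ref{law}) prescribes an event at a given instant broadcast together, and the test is then repeated with the new values. Since $\eta_i$ stays positive by Lemma \ref{lemh} below, no agent triggers twice at one instant.

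\begin{definition}
An execution of (\ref{system}) and (\ref{eta}) is admissible if it has finitely many events in each bounded interval and, for all $i$ and almost all $t$,
\begin{align}\label{adm}
\eta_i(t)+\theta_ig_i(t)\ge0.
\end{align}
\end{definition}

Thus an admissible execution may contain events earlier than (\ref{law}) requires, for example time-outs or the additional triggers of \cite{nowzari}.

Fix $b\in(0,\min_i\beta_i]$ such that $c_i=\xi_i+\theta_i(\beta_i-b)>0$ for all $i$. Any positive $b<\min_i\beta_i$ will do. Put $h_i=\eta_i/c_i$.

\begin{lemma}\label{lemh}
As long as (\ref{adm}) holds,
$$\eta_i(t)\ge\eta_i(0)\ex^{-(\beta_i+\xi_i/\theta_i)t}\quad\text{and}\quad\dot h_i\le-bh_i+g_i.$$
\end{lemma}
{\bf Proof}: The first bound, which is from \cite{yi}, follows from $g_i\ge-\eta_i/\theta_i$. For the second, note that
$$c_i(-bh_i+g_i-\dot h_i)=(\beta_i-b)(\eta_i+\theta_ig_i)\ge0.$$

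\section{DYNAMIC EVENT-TRIGGERED CONTROL}\label{secmain}
We treat the two laws in turn. Both satisfy the same dissipation inequality, from which the estimates follow.

\subsection{Continuous Approach}
The first law of \cite{yi} uses the current states of the neighbors:
\begin{align}\label{g1}
g_i=\frac{\sigma_i}2q_i(x)-d_ie_i^2,\quad\sigma_i\in[0,1).
\end{align}
With $\sigma_{\max}=\max_i\sigma_i$, set
\begin{align}\label{eps1}
\varepsilon=(1-\sigma_{\max})/9,\qquad p_i=1+5\varepsilon.
\end{align}
Our Lyapunov function is
\begin{align}\label{W}
W=V+H,\qquad H=\sum_i\pi_ip_ih_i.
\end{align}
By Lemma \ref{lemcs},
$$\dot V=-Q(x)-\ip{Le}{x}\le-\tfrac12Q(x)+\|e\|_D^2.$$
Since $1-(1+5\varepsilon)\sigma_{\max}\ge4\varepsilon$, Lemma \ref{lemh} gives
$$\dot W\le-bH-2\varepsilon Q(x)-5\varepsilon\|e\|_D^2.$$
Moreover, $Q(\hat x)\le2Q(x)+4\|e\|_D^2$. So, as long as (\ref{adm}) holds,
\begin{align}\label{diss}
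\dot W\le-bH-\varepsilon Q(\hat x)-\varepsilon\|e\|_D^2.
\end{align}
The last term is the important one, because its coefficient does not become small with $\lambda_2$.

\begin{theorem}\label{thm1}
Let $\mathcal G$ be strongly connected, and consider (\ref{system}) and (\ref{eta}) with $g_i$ given by (\ref{g1}) and $\varepsilon,p_i$ given by (\ref{eps1}).

(i) The law (\ref{law}) has no Zeno behavior and generates an admissible execution.

(ii) Let $r=\min\{b,\varepsilon d/(8K^2)\}$. Every admissible execution satisfies, for all $t\ge0$,
\begin{align}\label{track}
\tfrac12\|x(t)-z(t)\|^2+H(t)\le\Omega(t)W(0),
\end{align}
where
$$\Omega(t)=\frac2\varepsilon\cdot\frac{1+2K\ln(1+rt)}{1+rt}.$$

(iii) Let
$$\gamma=KM\sqrt{\frac{\mu}{\varepsilon d}},\qquad\rho=\min\Big\{\frac b2,\frac\mu{1+\gamma+\gamma^2}\Big\}.$$
Every admissible execution satisfies, for all $t\ge0$,
\begin{align}\label{rate}
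W(t)\le\Big(1+M^2\frac{1+\gamma}{\gamma^2}\Big)W(0)\ex^{-2\rho t}.
\end{align}
\end{theorem}
{\bf Proof}: (i) We argue as in \cite{yi}. Suppose that events first accumulate at $T<\infty$. On $[0,T)$, (\ref{diss}) bounds $x$, and hence $\hat x$ and $u$. Lemma \ref{lemh} bounds each $\eta_i$ away from zero there. Since $-g_i\le d_ie_i^2$ and $|e_i(t)|\le(t-t^i_k)\sup|u_i|$, the inter-event times of each agent in $[0,T)$ have a positive lower bound. This is a contradiction.

(ii) The difference $\delta=x-z$ satisfies $\dot\delta=-L(\delta+e)$ and $\delta(0)=0$. Consider the relative energy
$$E=\tfrac12\|\delta\|^2+H=W-\ip{x}{z}+\tfrac12\|z\|^2.$$
Using $x=\hat x-e$, we get
$$\dot E=\dot W+\ip{L\hat x}{z}+\ip{Lz}{\hat x}-\ip{Lz}{e}-Q(z).$$
The Cauchy--Schwarz inequality for the form $Q$, and (\ref{cs}), give
\begin{align*}
\ip{L\hat x}{z}+\ip{Lz}{\hat x}&\le\varepsilon Q(\hat x)+Q(z)/\varepsilon,\\
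|\ip{Lz}{e}|&\le\tfrac\varepsilon2\|e\|_D^2+Q(z)/\varepsilon.
\end{align*}
Together with (\ref{diss}), these imply
\begin{align}\label{rel}
\dot E\le-bH-\frac{\varepsilon d}2\|e\|^2+\frac2\varepsilon Q(z).
\end{align}
Fix $t$ and let $m(s)=1/(1+r(t-s))$. Integrating the derivative of $mE$ and using (\ref{rel}), we obtain
\begin{align*}
E(t)\le{}&\frac{H(0)}{1+rt}+\int_0^t(rm^2-bm)H\,ds\\
&+\frac12\int_0^t\big(rm^2\|\delta\|^2-\varepsilon d\,m\|e\|^2\big)ds\\
&+\frac2\varepsilon\int_0^tm\,Q(z)\,ds.
\end{align*}
The first integral is nonpositive because $r\le b$ and $m\le1$. The second is nonpositive by (\ref{weighted}), because $8K^2r\le\varepsilon d$.

For the third, $\frac{d}{ds}\frac12\|z\|^2=-Q(z)$ gives $\int_0^tQ(z)ds\le V(0)$ and $\|z(s)\|\le\|x(0)\|$. Then (\ref{smooth}) gives $sQ(z(s))\le2KV(0)$. Since $(1+rt)m(s)=1+rs\,m(s)$ and $\int_0^trm\,ds=\ln(1+rt)$,
$$(1+rt)\int_0^tm\,Q(z)\,ds\le\big(1+2K\ln(1+rt)\big)V(0).$$
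As $\varepsilon\le1$, this proves (\ref{track}).

(iii) Write $[f]^2=\int_0^t\ex^{2\rho s}\|f(s)\|^2ds$. From (\ref{diss}) and $2\rho\le b$,
\begin{align}\label{expW}
\ex^{2\rho t}W(t)\le W(0)+\rho[x]^2-\varepsilon d\,[e]^2.
\end{align}
Let $\vartheta=(1+\gamma+\gamma^2)/(1+\gamma)^2$, so that $1-\vartheta=\gamma/(1+\gamma)^2$. The choice of $\rho$ gives
$$\frac\rho{\mu-\rho}\le\frac1{\gamma+\gamma^2},\qquad\frac{\gamma^2\rho\mu}{(\mu-\rho)^2}\le\vartheta.$$
Hence (\ref{gain}) yields $\rho[\delta]^2\le\vartheta\varepsilon d\,[e]^2$, and (\ref{Mmu}) yields $\rho[z]^2\le M^2V(0)/(\gamma+\gamma^2)$. Therefore
$$\rho[x]^2\le\frac{\rho[z]^2}{1-\vartheta}+\frac{\rho[\delta]^2}{\vartheta}\le M^2\frac{1+\gamma}{\gamma^2}V(0)+\varepsilon d\,[e]^2.$$
Substitution into (\ref{expW}) proves (\ref{rate}).

\begin{remark}
On an undirected graph, $\Omega$ depends only on the design parameters and on $d$. It does not involve $n$, $\lambda_2$ or $\|L\|$. Also, $H(0)$ is an average over the agents, so it does not grow with $n$. If $2\lambda_2\le b$, then
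$$\rho\ge\lambda_2\Big(1-\sqrt{\lambda_2/(\varepsilon d)}\Big).$$
For example, on paths, rings and square grids with unit weights and side length $\ell$, we get $\rho/\lambda_2\ge1-O(1/\ell)$. The conditions $\theta_i>(1-\xi_i)/\beta_i$ and $\xi_i\le1$ of \cite{yi} are not needed.
\end{remark}

\begin{remark}
The prefactor in (\ref{rate}) is large when $\gamma$ is small. On undirected graphs it can be removed at the price of a logarithm. The proof of (\ref{track}) does not use $e(0)=0$, so it can be started at any time $s$. The triangle inequality then gives
$$\sqrt{W(s+T)}\le\big(\ex^{-\lambda_2T}+\sqrt{\Omega(T)}\big)\sqrt{W(s)}.$$
For $t\ge1/\lambda_2$, cut $[0,t]$ into $\lfloor\lambda_2t\rfloor$ equal parts to obtain
$$W(t)\le W(0)\ex^{-2(1-\omega)\lambda_2t},\quad\omega=\ex^2\!\max_{1\le\lambda_2T\le2}\!\sqrt{\Omega(T)}.$$
For fixed $\varepsilon$ and $r$, $\omega=O(\sqrt{\lambda_2\ln(1/\lambda_2)})$ as $\lambda_2\to0$.
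\end{remark}

\begin{remark}
The passage from (\ref{diss}) to (\ref{rel}) is the relative energy method of continuum mechanics \cite{dafermos}. The statement (\ref{track}) is similar in spirit to Wiegner's comparison of Navier--Stokes flows with the heat flow \cite{wiegner}. Part (iii) is a small-gain argument with exponential weights.
\end{remark}

\subsection{Discontinuous Approach}
We now let each agent use only its own state and the broadcast values. Write $\hat q_i=q_i(\hat x)$ and take
\begin{align}\label{g2}
g_i=\frac{\sigma_i}2\hat q_i+\kappa_ie_iu_i-d_ie_i^2,
\end{align}
with $\kappa_i\ge0$ and $0\le\sigma_i<1+2\kappa_i$. The choice $\kappa_i=0$ is the second law of \cite{yi}. The cross term $e_iu_i$ is taken from the dynamic variable of \cite{berneburg}, which has neither the decay term nor the term $-d_ie_i^2$. With $\Delta_i=1+2\kappa_i-\sigma_i$, we define $W$ by (\ref{W}) using
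\begin{align}\label{eps2}
p_i=\frac1{1+\kappa_i},\qquad\varepsilon=\min_i\frac{p_i\Delta_i}{3+\Delta_i}.
\end{align}

\begin{theorem}\label{thm2}
Let $\mathcal G$ be strongly connected, and consider (\ref{system}) and (\ref{eta}) with $g_i$ given by (\ref{g2}).

(i) All conclusions of Theorem \ref{thm1} hold, with $\varepsilon$ and $p_i$ given by (\ref{eps2}).

(ii) If $\xi_i\sigma_i>0$, then under (\ref{law}), for all initial data and all $k$,
\begin{align}\label{miet}
t^i_{k+1}-t^i_k\ge\tau_i:=\int_{\phi_i}^\infty\frac{d\phi}{R_i(\phi)}>0,
\end{align}
where $\phi_i=\theta_id_i(1+\kappa_i^2/\sigma_i)/\xi_i$ and
$$R_i(\phi)=d_i+\beta_i\phi+\frac{d_i}{\sigma_i}(\kappa_i+2\phi)^2.$$
\end{theorem}
{\bf Proof}: (i) We have $\dot V=\ip{\hat x-e}{u}=-\sum_i\pi_i(\hat q_i+e_iu_i)$. Lemma \ref{lemh} then gives
$$\dot W\le-bH-\sum_i\pi_ip_i\Big(\frac{1+\Delta_i}2\hat q_i+e_iu_i+d_ie_i^2\Big).$$
Let $a=\Delta_i/(3+\Delta_i)$. Then $(1+\Delta_i-2a)(1-a)=1+2a^2\ge1$. By the arithmetic--geometric mean inequality and Lemma \ref{lemcs},
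$$\Big(\frac{1+\Delta_i}2-a\Big)\hat q_i+(1-a)d_ie_i^2\ge\sqrt{2d_i\hat q_i}\,|e_i|\ge|e_iu_i|.$$
So the $i$th bracket is at least $a(\hat q_i+d_ie_i^2)$, and (\ref{diss}) holds. Parts (ii) and (iii) of Theorem \ref{thm1} used the law only through (\ref{diss}), $H\ge0$ and $\varepsilon\le1$. The proof of part (i) applies with $-g_i\le d_ie_i^2+\kappa_i|e_iu_i|$.

(ii) We use a Riccati comparison, a standard device for inter-event times \cite{carnevale,girard}. Lemma \ref{lemcs} gives
\begin{align}\label{glow}
g_i\ge\frac{\sigma_iu_i^2}{4d_i}+\kappa_ie_iu_i-d_ie_i^2\ge-d_i\Big(1+\frac{\kappa_i^2}{\sigma_i}\Big)e_i^2.
\end{align}
Hence $\eta_i+\theta_ig_i>0$ whenever $\eta_i/\xi_i>\phi_ie_i^2$.

Take $\Phi>\phi_i$, and let $\dot\phi=-R_i(\phi)$ with $\phi(t^i_k)=\Phi$. Put $U=\eta_i/\xi_i-\phi e_i^2$, so that $U(t^i_k)>0$. Until the next event of agent $i$, the function $U$ is absolutely continuous and $\dot e_i=-u_i$. The first inequality in (\ref{glow}) gives
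\begin{align*}
\dot U+\beta_iU&=g_i+(R_i(\phi)-\beta_i\phi)e_i^2+2\phi e_iu_i\\
&\ge\frac{\sigma_i}{4d_i}\Big(u_i+\frac{2d_i}{\sigma_i}(\kappa_i+2\phi)e_i\Big)^2\ge0.
\end{align*}
Thus $U$ stays positive, and (\ref{adm}) holds strictly while $\phi\ge\phi_i$. This lasts for the time $\int_{\phi_i}^\Phi d\phi/R_i(\phi)$. Letting $\Phi\to\infty$ proves (\ref{miet}).

The following choice of parameters uses only each agent's own degree and a design constant.
\begin{corollary}\label{cor}
Let $\mathcal G$ be undirected and connected, and let $\kappa>3$. Use (\ref{law}) and (\ref{g2}) with
$$\kappa_i=\kappa,\ \ \sigma_i=2\kappa,\ \ \xi_i=1,\ \ \beta_i=\frac{d_i}\kappa,\ \ \theta_i=\frac1{(2+\kappa)d_i}.$$
Then the inter-event times of agent $i$ are at least $(1-3/\kappa)/d_i$. The estimate (\ref{track}) holds with $b=d/\kappa$, $\varepsilon=1/(4+4\kappa)$ and $r=d/(32+32\kappa)$. The states converge exponentially to their average, at a rate of at least
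$$\lambda_2\Big(1-2\sqrt{(1+\kappa)\lambda_2/d}\Big).$$
\end{corollary}
{\bf Proof}: Here $\Delta_i=1$ and $\phi_i=1/2$. From $1+\phi/\kappa\le(\kappa+2\phi)^2/\kappa^2$ we get $R_i(\phi)\le d_i(\kappa+2)(\kappa+2\phi)^2/(2\kappa^2)$. Hence
$$d_i\tau_i\ge\frac{\kappa^2}{(\kappa+1)(\kappa+2)}\ge1-\frac3\kappa.$$
Next, $\gamma=2\sqrt{(1+\kappa)\lambda_2/d}$. If $\gamma<1$, then $\lambda_2<b/2$, and so $\rho\ge(1-\gamma)\lambda_2$. If $\gamma\ge1$, this inequality follows from $\rho>0$.

\begin{remark}
Corollary \ref{cor} covers the whole range of inter-event times of \cite{berneburg}. For fixed $\kappa$, its relative loss of speed tends to zero with $\lambda_2/d$. The value $1/d_i$ itself cannot be guaranteed by these laws with common parameters. Indeed, two identical agents joined by an edge of weight $d$ trigger together, and an interval of length $\tau$ multiplies their difference by $1-2d\tau$.
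\end{remark}

\begin{remark}
The rates of \cite{yi} can also be improved when $\lambda_2/d$ is not small. Let the graph be undirected, $a=\sqrt{\sigma_{\max}}\in(0,1)$ and $S=\sum_i\pi_ih_i$. For (\ref{g1}), Lemmas \ref{lemcs} and \ref{lemh} give
$$a\dot V+\dot S+bS\le-a(1-a)Q(x).$$
For (\ref{g2}) with $\kappa_i=0$, the bound $\|e\|_D^2\ge Q(\hat x-x)/2$ gives
\begin{align*}
&a\dot V+\dot S+bS\\
&\le-\frac{1-a^2}2Q(\hat x)+(1-a)\ip{L\hat x}{x}-\frac12Q(x)\\
&\le-\frac a{1+a}Q(x).
\end{align*}
The resulting rates are $\min\{b/2,(1-a)\lambda_2\}$ and $\min\{b/2,\lambda_2/(1+a)\}$. The second does not degenerate as $\sigma_{\max}\to1$.
\end{remark}

\section{EXAMPLES}\label{secex}
The examples in this section are solved analytically. They show how far the estimates can be improved.

For $N\ge0$ and positive $\nu_0,\dots,\nu_N$ with sum at most $1$, consider the following weighted cube. Its agents are the sign vectors $(v_*,v_0,\dots,v_N)$. Two agents that differ only in $v_*$ are called partners and are joined with weight $1/2$. Two agents that differ only in $v_k$ are joined with weight $\nu_k/2$. All degrees lie in $[1/2,1]$. Viewed as functions of the agent, $v_*,v_0,\dots,v_N$ are orthonormal eigenvectors of $L$, with eigenvalues $1,\nu_0,\dots,\nu_N$.

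\begin{theorem}\label{thm3}
Use (\ref{g1}) or (\ref{g2}), with the same parameters and the same $\eta_i(0)$ for all agents, and with $\sigma_i=\sigma>0$. There is $c>0$ such that each of the following occurs on a suitable weighted cube.

(i) For every large $t$, an execution generated by (\ref{law}) satisfies $\|x(t)-z(t)\|^2\ge cW(0)/t$.

(ii) For arbitrarily large $t$, an admissible execution satisfies $\|x(t)-z(t)\|^2\ge cW(0)(\ln t)/t$.

(iii) For every small value of $\lambda_2$, an admissible execution has exponential rate at most $\lambda_2(1-c\sqrt{\lambda_2})$.
\end{theorem}
{\bf Proof}: Let $\kappa$ be the common value of $\kappa_i$, with $\kappa=0$ for (\ref{g1}). The arguments below use only the sign of $g_i$, since $g_i\ge0$ implies (\ref{adm}) strictly. They remain valid when $x(0)$ is scaled. We can therefore scale so that $H(0)\le V(0)$, and it suffices to prove (i) and (ii) with $V(0)$ in place of $W(0)$.

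(i) Take $N=0$, $\nu_0=\lambda=1/t$ and $x(0)=Av_0$ with $A>0$. By symmetry all four agents trigger together, so $x=Xv_0$ and $\hat x=\hat Xv_0$. At the time $y/\lambda$ after an event, with $0\le y\le1$, both laws satisfy
$$g_i\ge\hat X^2\Big(\frac{\sigma\lambda}2(1-y)^2-\kappa\lambda y-y^2\Big).$$
For small $\lambda$, this is nonnegative when $y\le\alpha:=\sqrt{\sigma\lambda}/2$.

The events therefore cut $[0,t]$ into pieces of lengths $y_k/\lambda$, where $\sum_ky_k=1$ and all $y_k$ except possibly the last are at least $\alpha$. Hence $\sum_ky_k^2\ge\alpha/2$. Since $1-y\le\ex^{-y-y^2/2}$ on $[0,1]$,
$$X(t)=A\prod_k(1-y_k)\le A\ex^{-1-\alpha/4}.$$
As $z(t)=A\ex^{-1}v_0$ and $\alpha^2=\sigma/(4t)$, the claim follows.

(ii) The idea is to excite $N$ modes one after another, from the slowest to the fastest. Let $1/\zeta$ be a large even integer, depending only on $\sigma$ and $\kappa$. All constants in $O(\cdot)$ below are absolute. For $N\ge1$, set
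$$\nu_0=\zeta^{2N+3},\quad A=\zeta^{-N-2},\quad\nu_k=\zeta^{N+1-k}\ \ (1\le k\le N).$$
Then $\nu_0A=\zeta\nu_1$, $\nu_0A^2=1/\zeta$ and $2N+2\le A/2$. Let $T_1=1/\nu_0$ and $T_{k+1}=T_k+1/\nu_k$.

Start from $x(0)=A_0v_0+v_*$, where $A_0=A(1-2\nu_0)^{-T_1/2}\in[A,4A]$. All agents trigger at $0,2,4,\dots,T_1$. This gives $x(T_1)=Av_0\pm v_*$.

Write $x=X+Yv_*$ and $\hat x=\hat X+\hat Yv_*$, where the coefficients are functions of $v_0,\dots,v_N$. Let $X_k=X(T_k)$ and $Y_k=Y(T_k)$. Stage $k$, for $1\le k\le N$, is the interval $[T_k,T_{k+1})$. At $T_k$ all agents trigger. In each pair of partners, the agent that has just broadcast $X_k-v_k|Y_k|$ triggers once more, when its state reaches $X_k+v_k|Y_k|$. There are no other events in the stage.

We prove by induction that in stage $k$ the state does not depend on $v_{k+1},\dots,v_N$, and that
\begin{align}\label{ind}
|X-X_k|\le2,\qquad|Y_{k+1}|=|Y_k|+O(\nu_k).
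\end{align}
The independence follows from the symmetry of the rule. If (\ref{ind}) holds in the earlier stages, then $1/2\le|Y_k|\le3/2$, because $\sum_{j\ge1}\nu_j=O(\zeta)$. Every value broadcast in stage $k$ is $X_k\pm|Y_k|$. Thus, in that stage,
\begin{align}\label{osc}
|\hat x-X_j|\le2(k-j)+\tfrac32,\quad1\le j\le k.
\end{align}
Here $X_j$ does not depend on $v_j$, and $X_1=Av_0$. So the links other than the partner link contribute to $|u_i|$ at most
$$2\nu_0A+\sum_{j=1}^k\nu_j\big(2(k-j)+\tfrac32\big)=\big(\tfrac32+O(\zeta)\big)\nu_k\le2\nu_k.$$
Consequently $|\dot X|\le2\nu_k$ and $|\dot Y+\hat Y|\le2\nu_k$. The former gives the first part of (\ref{ind}).

The selected agent covers the distance $2|Y_k|$ at the speed $|Y_k|+O(\nu_k)$. It therefore triggers after a time $2+O(\nu_k)\le3$. At that moment $Y=-Y_k+O(\nu_k)$, and afterwards $\hat Y=0$ for this pair. On $[T_k+3,T_{k+1})$ we have
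\begin{align}\label{bias}
\hat x=X_k+v_k|Y_k|
\end{align}
for all agents. This does not depend on $v_*$, so $\dot Y=0$ there. The induction is complete.

Throughout $[0,T_{N+1})$, these bounds give $|e_i|\le6$ and $|u_i|\le2$. Both $x$ and $\hat x$ differ by at least $A$ across each link in the direction $v_0$. Hence $q_i(x),\hat q_i\ge\nu_0A^2/4$, and
$$g_i\ge\sigma/(8\zeta)-36-12\kappa\ge0.$$
Continuing with (\ref{law}) after $T_{N+1}$, we obtain an admissible execution.

Now $\ip{x(T_k)}{v_k}=0$ and $\frac d{ds}\ip{x}{v_k}=-\nu_k\ip{\hat x}{v_k}$. By (\ref{bias}), $\ip{\hat x}{v_k}\ge1/2$ on $[T_k+3,T_{k+1})$. By (\ref{osc}), $|\ip{\hat x}{v_k}|\le2l+3/2$ in stage $k+l$. At $t=T_{N+1}$ we therefore have, for $1\le k\le N$,
$$\ip{x(t)}{v_k}\le-\tfrac12+6\nu_k+\sum_{l\ge1}\big(2l+\tfrac32\big)\zeta^l\le-\tfrac14.$$
Since $z(t)$ is orthogonal to $v_1,\dots,v_N$, it follows that $\|x(t)-z(t)\|^2\ge N/16$. Finally, $1/\nu_0\le t\le2/\nu_0$. Hence $V(0)\le9A^2\le9t/\zeta$ and $\ln t\le6N\ln(1/\zeta)$. As $N$ is arbitrary, (ii) follows.

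(iii) Take $N=0$ and $\nu_0=\lambda$, so that $\lambda_2=\lambda$. Agents with the same $v_*$ trigger together, and the state has the form $x=(X+Yv_*)v_0$ with scalars $X,Y$. Then $\dot X=-\lambda\hat X$ and $\dot Y=-(1+\lambda)\hat Y$. Let $\alpha^2=\sigma\lambda/(8+8\kappa)$. Starting from $X=1$ and $Y=\alpha$, perform the following cycle, where $o(1)$ refers to $\lambda\to0$.
\begin{enumerate}
\item All agents trigger. Those with $v_*=1$ trigger again when $X+Y=1-\alpha$. This takes the time $2+o(1)$ and leaves $Y=-\alpha(1+o(1))$.
\item Wait for $2$ time units, with $\hat X=1-\alpha$ and $\hat Y=0$.
\item All agents trigger, and wait until $Y=\alpha X$. This takes the time $2+o(1)$.
\end{enumerate}
During the cycle, $|e_i|\le(2+o(1))\alpha$ and $|u_i|\le(1+o(1))\alpha$. Also $q_i(x),\hat q_i\ge(1-o(1))\lambda$ and $d_i=1/2+o(1)$. Thus $g_i\ge(\sigma/4-o(1))\lambda>0$.

The cycle has length $T=6+o(1)$, and $\hat X=1+O(\lambda)$ in steps 1 and 3. So it multiplies the state by $1-\lambda T+2\lambda\alpha+O(\lambda^2)$. Repeating it gives an admissible execution with the exponential rate $\lambda\big(1-(1/3+o(1))\alpha\big)$.

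\begin{remark}
The estimates for admissible executions cannot be uniform over all digraphs. On the directed ring with unit weights, $K=1/\sin(\pi/n)$, $M=1$ and $\mu=1-\cos(2\pi/n)$, where $\pi$ now denotes the usual constant. Use (\ref{g2}) with common parameters and $\xi_i\sigma_i>0$. By the proof of Theorem \ref{thm2}(ii), simultaneous triggering with the period $\tau=\min\{\tau_i,1/2\}$ is admissible. Each period multiplies the squared norm of the slowest mode by $1-2\tau(1-\tau)\mu$. As $n\to\infty$, this mode decays at the rate $(1-\tau+o(1))\mu$. Near $t=1/\mu$, its distance from $z$ is then a fixed fraction of $\|x(0)\|$.
\end{remark}

\section{CONCLUSION}\label{seccon}
On connected undirected graphs with degrees bounded below, the dynamic triggering laws of \cite{yi} with fixed parameters follow the continuous protocol with a relative error $O(\sqrt{\ln t/t})$. They lose at most a fraction $O(\sqrt{\lambda_2})$ of its rate. Both estimates are compatible with inter-event times arbitrarily close to $1/d_i$, and for positive thresholds both orders are optimal among admissible executions. Our examples for the logarithm and for the loss of rate use early triggers, and we do not know whether these two effects occur under (\ref{law}) alone. We also leave open the best dependence on $K$, and the existence of a minimum inter-event time for (\ref{g1}).

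\end{document}
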